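# A Rank Test for Exact Fault Reconstruction in Systems with a Generic Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system with a static nonlinearity in feedback and additive actuator and sensor faults, and ask when the input and output determine the state and the faults exactly. We give a rank test on the linear part that settles this question for generic nonlinearities. If the test is passed, then almost every member of a finite-dimensional family of perturbations of any real-analytic nonlinearity allows exact reconstruction, on every time interval and for all bounded measurable inputs and faults. No matching condition or bound on the Lipschitz constant is needed. If the test is failed, reconstruction is impossible for a $C^1$-open set of smooth nonlinearities. We then prove that, for analytic nonlinearities, uniqueness alone implies Hölder error bounds for a least-squares fit of an ultra-local (polynomial) fault model on a moving window. Under one more rank condition the bounds are generically linear, and the $\mathcal L_2$-gain from the model mismatch to the fault estimation error can be made arbitrarily small. The estimator needs an a priori bound on the trajectories and the global solution of a finite-dimensional, generally nonconvex problem.

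## I. INTRODUCTION

Before a fault estimator is designed, one needs to know whether the installed sensors determine the fault at all. For linear plants, a rank condition on the system matrix gives the answer [3], [4]. For a linear plant with a nonlinearity in feedback, which is the standard model in nonlinear fault estimation, the usual results are sufficient conditions. Adaptive designs such as [5] need the matching condition. The intermediate estimator of [6] avoids it and guarantees bounded errors.

Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw [1], [2] append an ultra-local fault model [7], a chain of $r$ integrators, to the plant. They design an observer by Linear Matrix Inequalities (LMIs). It needs no matching condition, is asymptotically exact for polynomial faults, and has a finite $\mathcal L_2$-gain from $f^{(r)}$ to the fault estimation error. They leave feasibility to be checked plant by plant. Moreover, such an LMI certifies all nonlinearities with a given Lipschitz constant, so a single bad map in that class makes it infeasible. It does not tell whether the sensors are inadequate or the bad map is exceptional.

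Other approaches address related questions. Martinelli [8] decides local observability of a given system with unknown inputs. Structural invertibility [9] concerns injectivity of the input-output map from a given initial state. The closest results are genericity theorems. Aeyels [10] and Takens [11] treat systems without inputs. Gauthier and Kupka [12] prove that observability for all known inputs is generic when outputs outnumber inputs. Busvelle and Gauthier [13] consider uncontrolled systems with a single unknown function. They show that identifiability is generic with three or more outputs and is not generic with fewer. These theorems allow perturbations that ignore the structure of the plant, including perturbations of its sensors. In fault diagnosis the sensors and the interconnection are fixed, and there are several faults as well as known inputs.

Here all matrices are fixed and arbitrary, and only the nonlinearity is perturbed. We prove two results.

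1. Three rank conditions are necessary and sufficient for exact finite-time reconstruction of state and faults to hold for almost every analytic nonlinearity, in the sense of Section II-A (Theorem 1). To our knowledge, no such classification was available.
2. For an analytic nonlinearity and bounded trajectories, reconstructibility implies that a moving-window ultra-local estimator is robust (Theorem 2). Without noise, it is exact for polynomial faults of degree below $r$. If $r$ is large enough and $f^{(r)}$ is bounded, its error tends to zero with the window length.

Counting jets goes back to [10]–[13], and the use of polynomial perturbations to [14]. The second result rests on a Łojasiewicz inequality along trajectories with measurable controls. Its proof borrows ideas from the zero dynamics algorithm [15] and from Kohn's multiplier ideals [16]. The passage from uniqueness to Hölder stability is known for finite-dimensional analytic inverse problems [17], whereas our unknowns are arbitrary bounded signals. The estimator is of moving-horizon type [18].

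**Notation:** Smooth means $C^\infty$ and analytic means real-analytic. The Jacobian of $g$ is $\partial g$. The $N$-jet of a function at a point is the list of its derivatives of orders $0,\dots,N$. The normal rank of a rational matrix is denoted by $\operatorname{nrank}$. The Euclidean norm is $|\cdot|$. On an interval $J$ of length $h$, $\|z\|$ is the essential supremum of $|z|$ and $\|z\|_2:=(h^{-1}\int_J|z|^2)^{1/2}$. The letter $c$ denotes constants that may change from line to line.

## II. PROBLEM FORMULATION

Consider the system

$$\dot x=Ax+Bu+Sg(Vx)+F_xf,\qquad y=Cx+F_yf+\nu, \tag{1}$$

with state $x\in\mathbb R^n$, known input $u$, fault $f\in\mathbb R^{n_f}$, output $y\in\mathbb R^m$ and noise $\nu$. The nonlinearity $g:\mathbb R^{n_v}\to\mathbb R^{n_g}$ is known and at least $C^1$. A *trajectory* is a solution $(x,u,f)$ with $u$ and $f$ bounded and measurable. The noise is zero except in Section II-B and Section III-D.

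A nonlinearity $g(Vx,u)$, as in [1], is covered for Lipschitz $u$. One appends $u$ to the state and to the output and takes $\dot u$ as the known input.

### A. Reconstructibility and Generic Nonlinearities

**Definition 1 (Reconstructibility).** The map $g$ is *reconstructible* if any two trajectories of (1) that have the same $u$ and $y$ on an interval of positive length have the same $x$, and almost everywhere the same $f$, on that interval. It is *infinitesimally reconstructible* if, along every smooth trajectory on an open interval, the only smooth solution of

$$\dot e=Ae+S\,\partial g(Vx)Ve+F_x\phi,\qquad Ce+F_y\phi=0 \tag{2}$$

is $(e,\phi)=0$.

Let $\mathcal P_\ell$ be the space of polynomial maps $\mathbb R^{n_v}\to\mathbb R^{n_g}$ of degree at most $\ell$. For an analytic $g_0$ and $p\in\mathcal P_\ell$, put

$$g_p(v):=g_0(v)+\exp(-|v|^2)\,p(v).$$

If $g_0$ is globally Lipschitz, so is $g_p$. A property holds for *almost every $g$* if there is an $\ell$ such that, for every analytic $g_0$, it holds for $g_p$ for Lebesgue-almost every $p\in\mathcal P_\ell$.

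### B. Ultra-Local Estimator

**Assumption 1 (Bounded Operation).** A bound $M$ on $|x|$, $|u|$ and $|f|$ is known. The derivative $f^{(r-1)}$ is locally absolutely continuous, and $\nu$ is locally square integrable.

At time $t\ge h$, let $J:=[t-h,t]$. The estimator chooses a state $\hat x(t-h)$ and a polynomial $\hat f$ of degree less than $r$ that solve

$$\min\ \|y-C\hat x-F_y\hat f\|_2\quad\text{s.t.}\quad |\hat x(t-h)|\le M,\quad \|\hat f\|\le M+1. \tag{3}$$

Here $\hat x$ solves (1) on $J$ with inputs $u$ and $\hat f$. The estimates are $\hat x(t)$ and $\hat f(t)$. The $n+rn_f$ unknowns correspond to the state of the augmented model of [1]. For small $h$, every candidate $\hat x$ exists on $J$ and is bounded by $M+1$, and a minimizer exists by compactness.

**Problem 1 (Exact Fault Reconstruction).** **1)** Decide from $(A,B,S,V,C,F_x,F_y)$ whether almost every $g$ is reconstructible. **2)** For a reconstructible $g$, bound the error of (3) in terms of $f^{(r)}$ and $\nu$.

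## III. SOLUTION TO PROBLEM 1

### A. Rank Conditions

We first cut the nonlinear feedback. With $v=Vx$ and $w=g(v)$, a trajectory of (1) solves

$$\dot x=Ax+Sw+Bu+F_xf. \tag{4}$$

The difference of two trajectories with the same $u$ and $y$ solves

$$\dot e=Ae+S\tilde w+F_x\phi,\qquad Ce+F_y\phi=0, \tag{5}$$

and we write $\tilde v:=Ve$. Define

$$R(s):=\begin{bmatrix}A-sI&S&F_x\\C&0&F_y\end{bmatrix},\qquad R_1(s):=\begin{bmatrix}A-sI&F_x\\C&F_y\\V&0\end{bmatrix}.$$

Let $d(s):=\dim\ker R(s)$, and let $\underline d$ and $\bar d$ be its minimum and maximum over $s\in\mathbb C$. Let $\mathcal W$ be the subspace of initial states of smooth solutions of (5). Let $\mathcal V$ be the largest subspace of $\ker V$ with $A\mathcal V\subset\mathcal V+\operatorname{im}[B\ \,F_x]$. Both subspaces are computed by standard recursions of at most $n$ steps [19]. Finally, put

$$\rho:=\operatorname{nrank}\,V(sI-A)^{-1}[B\ \,F_x],$$

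$$\mathcal E:=\{(Vx,w):\ Ax+Sw\in\mathcal V+\operatorname{im}[B\ \,F_x]\}.$$

The *rank test* consists of three conditions.

- **(R1)** $R_1(s)$ has full column rank for every $s\in\mathbb C$.
- **(R2)** $V\mathcal W=0$, or $\underline d+\rho<n_g$.
- **(R3)** $Ve=0$ for all $(e,\tilde w,\phi)\in\ker R(0)$, or $d(0)+\dim\mathcal E<2n_g$.

For linear error bounds we also use a fourth.

- **(R4)** $V\mathcal W=0$, or $\bar d+\dim\mathcal E<2n_g$.

The inequality in (R2) is equivalent to

$$\operatorname{nrank}\big[\,C(sI-A)^{-1}S\quad C(sI-A)^{-1}F_x+F_y\,\big]>n_f+\rho .$$

Thus each fault uses up one independent measurement. So does each independent way in which inputs and faults can move the argument of $g$.

We use the following standard facts on elimination and state representations.

**Lemma 1 (Linear Behaviors [20]).** Let $\mathfrak L$ be the set of smooth signals on an open interval that satisfy, together with some smooth auxiliary signals, given linear differential equations with constant coefficients. There are an integer $k$ and matrices independent of the interval, with $\hat D$ injective, such that $\mathfrak L$ consists of the signals

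$$\hat C\zeta+\hat D\mu,\qquad \dot\zeta=\hat A\zeta+\hat B\mu,\qquad \mu(t)\in\mathbb R^k\ \text{smooth}. \tag{6}$$

For every real $s$, the space $\mathfrak L(s):=\{b_0: b_0\exp(st)\in\mathfrak L\}$ has dimension at least $k$. For large $s$ it equals $\operatorname{im}(\hat C(sI-\hat A)^{-1}\hat B+\hat D)$. If $\mathfrak L$ is the set of outputs of a state-space system, then $k$ is the normal rank of its transfer matrix.

We call $k$ the number of *free variables*. By (6), the $N$-jets of elements of $\mathfrak L$ at a given time form a linear space of dimension at most $c+k(N+1)$, with $c$ independent of $N$.

Let $\mathfrak B$ be the set of signals $b=(v,w)$ given by smooth solutions of (4), with $w,u,f$ free. Let $\mathfrak Z$ be the set of signals $z=(\tilde v,\tilde w)$ given by smooth solutions of (5). Taking $u=0$ shows that $\mathfrak Z\subset\mathfrak B$. We record two facts.

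**(F1)** *The set $\mathfrak B$ has $n_g+\rho$ free variables, and $\mathfrak B(0)=\mathcal E$. In particular, $\dim\mathcal E\ge n_g$.*

The first claim follows from Lemma 1. If $b$ is constant, then $\dot x$ is a trajectory of the pair $(A,[B\ \,F_x])$ that stays in $\ker V$. Hence $\dot x\in\mathcal V$ and $b\in\mathcal E$. Conversely, every point of $\mathcal V$ starts such a trajectory, and integrating it realizes any $b\in\mathcal E$ as a constant signal.

**(F2)** *Under (R1), a smooth solution of (5) with $z=0$ is zero. The map $(e,\tilde w,\phi)\mapsto(Ve,\tilde w)$ is an isomorphism from $\ker R(s)$ to $\mathfrak Z(s)$ for real $s$, and $\mathfrak Z$ has $\underline d$ free variables.*

The first claim holds because $R_1(s)$ has a polynomial left inverse. Applying it to $(\frac{d}{dt}-s)(e,\tilde w,\phi)$ gives the second. Taking $s$ large gives the third.

### B. Smooth Trajectories

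**Lemma 2 (Counting).** Let $\mathcal M$ be a manifold of dimension less than $k$. Let $\Psi:\mathcal M\times\mathcal P_\ell\to\mathbb R^k$ be smooth, with $\Psi(\xi,\cdot)$ affine and onto for every $\xi$. Then $\Psi(\cdot,p)$ has no zero for almost every $p$.

***Proof:*** The zero set of $\Psi$ is a manifold of dimension less than $\dim\mathcal P_\ell$. Its projection to $\mathcal P_\ell$ therefore has measure zero. ∎

We call the equations $\Psi=0$ *independent* when $\Psi(\xi,\cdot)$ is onto. Fix a large $N$ and take $\ell=2N+1$. Independence will come from two observations.

First, the $N$-jets of $g_p$ at two distinct points can be assigned arbitrarily. To see this, let $\chi$ be an affine function equal to $0$ and $1$ at these points, and take $p=\chi^{N+1}p_1+(1-\chi)^{N+1}p_2$ with $p_1,p_2\in\mathcal P_N$. The $(N+1)$-jet at a single point can also be assigned.

Second, a function given on an immersed germ extends to the ambient space. So if $\dot v(t_0)\ne0$, the $N$-jet of $g_p(v(t))$ at $t_0$ can be assigned through the $N$-jet of $g_p$ at $v(t_0)$.

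**Proposition 1 (Uniqueness for Smooth Signals).** Under (R1)–(R3), almost every $g$ has the following property: two smooth trajectories with the same $u$ and $y$ on an open interval coincide.

***Proof:*** Two such trajectories give $b\in\mathfrak B$ and $z\in\mathfrak Z$ with

$$w=g(v),\qquad w+\tilde w=g(v+\tilde v). \tag{7}$$

If $\tilde v\equiv0$, then $\tilde w\equiv0$, and the trajectories coincide by (F2). Otherwise $V\mathcal W\neq0$, so (R2) gives $\underline d+\rho\le n_g-1$. Shrink the interval so that $\tilde v$ never vanishes and each of $v$ and $v+\tilde v$ is either constant or has a nonvanishing derivative. By time invariance, we may assume that it contains $t=0$. There are three cases.

*Both arguments move.* The $N$-jets of $(b,z)$ range over an open subset of a linear space of dimension at most

$$c+(n_g+\rho+\underline d)(N+1)\le c+(2n_g-1)(N+1).$$

The $N$-jet of (7) gives $2n_g(N+1)$ independent equations.

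*Exactly one argument moves.* After exchanging the trajectories if necessary, $v$ is constant, and hence so is $b$. The parameters are $b\in\mathcal E$ and the $N$-jet of $z$. They number at most $c+(n_g-1)(N+1)$. The $N$-jet of the second equation in (7) gives $n_g(N+1)$ independent equations.

*Neither argument moves.* Then $b\in\mathcal E$ and $z\in\mathfrak Z(0)$ with $\tilde v\ne0$. By (F2) and (R3), there are $\dim\mathcal E+d(0)<2n_g$ parameters. The equations (7) are $2n_g$ independent equations.

For $N$ large, depending only on the matrices, Lemma 2 excludes all three cases for almost every $p$. ∎

**Proposition 2 (Infinitesimal Uniqueness).** Under (R1)–(R4), almost every $g$ is infinitesimally reconstructible.

***Proof:*** See Appendix A. ∎

**Proposition 3 (Persistent Ambiguity).** Suppose that one of (R1)–(R3) fails. Then there are a closed ball $\mathbb B$ and a nonempty open set $\mathcal U\subset C^1(\mathbb B,\mathbb R^{n_g})$ with the following property. For every smooth $g$ with $g|_{\mathbb B}\in\mathcal U$, system (1) has two distinct smooth trajectories with the same $u$ and $y$.

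***Proof:*** If (R1) fails at $s$, take a null vector of $R_1(s)$ and multiply it by $\exp(st)$. Its real or imaginary part is a nonzero solution of (5) with $z=0$. It can be added to any trajectory, for any $g$. Assume from now on that (R1) holds.

*Step 1: two subspaces.* If (R2) fails, write $\mathfrak B$ and $\mathfrak Z$ in the form (6), and let $U_1$ and $U_0$ be the ranges of their matrices $\hat D$. These are the limits of $\mathfrak B(s)$ and $\mathfrak Z(s)$ as $s\to+\infty$, so $U_0\subset U_1$. Since $V\mathcal W\ne0$, some element of $\mathfrak Z$ takes a value $z_*=(\tilde v_*,\tilde w_*)$ with $\tilde v_*\ne0$.

If (R3) fails, take instead $U_1=\mathfrak B(0)$, $U_0=\mathfrak Z(0)$, and $z_*\in U_0$ with $\tilde v_*\neq0$. In both cases (F1) and (F2) give

$$U_0\subset U_1,\qquad \dim U_0+\dim U_1\ge2n_g .$$

*Step 2: two slopes.* We claim that there are matrices $K,K'$ for which the map

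$$U_1\times U_0\ni(b,z)\mapsto\big(w-Kv,\ \ w+\tilde w-K'(v+\tilde v)\big) \tag{8}$$

is onto $\mathbb R^{2n_g}$. Choose $U_0'\subset U_0$ of dimension $\min(\dim U_0,n_g)$ and extend it to an $n_g$-dimensional subspace of $U_1$. Let $L:\mathbb R^{n_v+n_g}\to\mathbb R^{n_g}$ be linear and bijective on that subspace. Then $(U_1\cap\ker L)\oplus U_0'$ has dimension at least $n_g$. Hence some linear $L'$ maps it onto $\mathbb R^{n_g}$, and $(b,z)\mapsto(Lb,L'(b+z))$ is onto.

A small perturbation preserves this property and makes the $w$-blocks of $L$ and $L'$ invertible. Multiplying on the left by their inverses gives (8).

*Step 3: persistence.* Choose a polynomial $g_*$ with

$$g_*(0)=0,\quad \partial g_*(0)=K,\quad g_*(\tilde v_*)=\tilde w_*,\quad \partial g_*(\tilde v_*)=K'.$$

Let $\mathbb B$ contain $0$ and $\tilde v_*$ in its interior. Consider (7) as a system of equations on $U_1\times(z_*+U_0)$. For $g=g_*$ it has the solution $(0,z_*)$, where its derivative is the surjection (8). By the implicit function theorem, for every $g$ close to $g_*$ in $C^1(\mathbb B)$ it has a nearby solution with $\tilde v\ne0$ and surjective derivative.

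In the case of (R3), this solution is a pair of constant signals $b\in\mathfrak B$ and $z\in\mathfrak Z$.

In the case of (R2), the set $U_1\times(z_*+U_0)$ is obtained from the joint representation (6) of $(b,z)$ by freezing $\zeta$ at a suitable $\zeta_*$ and varying $\mu$. A second use of the implicit function theorem gives a smooth feedback $\mu(\zeta)$ near $\zeta_*$ that enforces (7). The closed loop started at $\zeta_*$ produces smooth $b\in\mathfrak B$ and $z\in\mathfrak Z$ on a short interval.

In both cases, let $(x,u,f)$ realize $b$ and let $(e,\phi)$ realize $z$. By (7), both $(x,u,f)$ and $(x+e,u,f+\phi)$ solve (1). Their outputs agree, and $Ve\not\equiv0$. ∎

### C. Measurable Faults and Classification

Jets are not available for measurable faults. The next lemma removes this restriction and also supplies the error bounds.

**Lemma 3 (Łojasiewicz Inequality along Trajectories).** Let $X_0,\dots,X_k$ be analytic vector fields on a Euclidean space, and let $H$ and $G$ be analytic vector-valued maps on it. Consider

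$$\dot\xi=X_0(\xi)+\sum_{i=1}^k a_iX_i(\xi). \tag{9}$$

Suppose that $H(\xi)\equiv0$ implies $G(\xi)\equiv0$ for every solution with smooth controls on an open interval. Then, for each $M'>0$, there are an integer $\kappa\ge1$ and $h_0\in(0,1]$ with the following property. Every solution on an interval of length $h\le h_0$, with measurable controls and $\|\xi\|,\|a\|\le M'$, satisfies

$$\|H(\xi)\|\le h^\kappa\quad\Longrightarrow\quad\|G(\xi)\|\le h^2 .$$

***Proof:*** See Appendix B. ∎

We apply the lemma to the *pair system*. It consists of two copies $x,x'$ of (1), with controls $(u,f,f')$, together with

$$\dot\chi=C(x'-x)+F_y(f'-f),\qquad H=\chi,\qquad G=x'-x. \tag{10}$$

**Theorem 1 (Classification).**

1. If (R1)–(R3) hold, almost every $g$ is reconstructible. If (R4) also holds, almost every $g$ is in addition infinitesimally reconstructible.
2. If one of (R1)–(R3) fails, no smooth $g$ whose restriction to a suitable ball lies in a suitable nonempty $C^1$-open set is reconstructible.

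Consequently, almost every $g$ is reconstructible if and only if (R1)–(R3) hold.

***Proof:*** Let $g$ be analytic and have the property in Proposition 1. Then the pair system satisfies the hypothesis of Lemma 3. Take two trajectories with the same $u$ and $y$ on a compact interval, and let $\chi=0$. Applying the lemma to subintervals of length $h\to0$ gives $x=x'$.

It follows that $F_x(f'-f)=0$ and $F_y(f'-f)=0$ almost everywhere. By (R1), $f=f'$ almost everywhere. The rest of 1) is Proposition 2, and 2) is Proposition 3.

For the last statement, the set $\mathcal U$ of Proposition 3 contains a polynomial $g_0$. For any $\ell$, it then contains $g_p$ for all small $p\in\mathcal P_\ell$. ∎

**Remark 1 (Decoupling).** If (R1) holds and $V\mathcal W=0$, the proofs use no genericity. Every analytic $g$ is then reconstructible and infinitesimally reconstructible. In this case the argument of $g$ is determined by the data through the linear equations alone. If $\rho\ge n_g$, this is the only way to pass the test. That applies, for example, to any scalar nonlinearity whose argument is affected by an input or a fault. Decoupling, which [1] sets out to avoid, is therefore necessary for generic exact reconstruction in such plants.

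**Corollary 1 (Fully Nonlinear Plants).** Let $S=V=I$, let $\operatorname{col}[F_x,F_y]$ be injective, and suppose that $Ce\in\operatorname{im}F_y$ for some $e\ne0$. Then almost every $g$ is reconstructible if and only if

$$\operatorname{rank}[C\ \,F_y]>n_f+\operatorname{rank}[B\ \,F_x]. \tag{11}$$

In that case (R4) holds as well.

***Proof:*** Condition (R1) holds. The subspace $\mathcal W=\{e:Ce\in\operatorname{im}F_y\}$ is nonzero, and it is the set of $e$-components of $\ker R(0)$. Moreover,

$$d(s)\equiv n+n_f-\operatorname{rank}[C\ \,F_y],\qquad \rho=\operatorname{rank}[B\ \,F_x],\qquad \dim\mathcal E=n+\rho .$$

Hence each of (R2), (R3) and (R4) is equivalent to (11). ∎

For example, take $n_a$ independent actuator faults, $n_s$ sensor faults, $m$ independent sensors, and $\operatorname{im}B\subset\operatorname{im}F_x$. Then (11) reads $m\ge2n_a+n_s+1$, whatever the state dimension and even if $CF_x=0$. For $n_a=1$ and $n_s=0$, this is the threshold found in [13].

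**Remark 2 (Relation to Lipschitz LMIs).** Let $S=V=I$ and $\ker C\ne0$. If the Lipschitz constant is at least the norm of $A$, the Lipschitz class contains $g(v)=-Av$. For this map, initial states differing by an element of $\ker C$ remain indistinguishable and stay a constant distance apart. No observer LMI valid for the whole class can then be feasible. Yet under the assumptions of Corollary 1 and (11), almost every $g$ is reconstructible. Conversely, failing the test does not exclude particular nonlinearities from being reconstructible.

### D. Estimation Error

For the window $J=[t-h,t]$, define the combined model mismatch and noise level

$$\sigma(t):=h^{r-1}\int_J|f^{(r)}|+\|\nu\|_2 .$$

Let $\mathbb B_M$ be the closed ball of radius $M+1$ in $\mathbb R^n$, and let $\mathbb B$ be a closed ball containing $V\mathbb B_M$.

**Theorem 2 (Ultra-Local Estimator).** Let $g$ be analytic and reconstructible, and fix $M$. There is an integer $\kappa$, independent of $r$, such that for each $r\ge1$ there are $c,h_1>0$ with the following properties. Under Assumption 1, for $h\le h_1$ and $t\ge h$, every minimizer of (3) satisfies

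$$|\hat x(t)-x(t)|+|\hat f(t)-f(t)|\le c\,h^{-1}\sigma(t)^{1/\kappa}. \tag{12}$$

If $g$ is also infinitesimally reconstructible, then

$$|\hat x(t)-x(t)|+|\hat f(t)-f(t)|\le c\,h^{-\kappa}\sigma(t). \tag{13}$$

In that case (13) remains valid when $g$ is replaced, in both plant and estimator, by $g+\tilde g$ with $\|\tilde g\|_{C^1(\mathbb B)}\le h^{\kappa+1}$.

***Proof:*** Constants below are independent of $h$, $t$ and the signals. On $J$, put

$$e=\hat x-x,\quad \phi=\hat f-f,\quad \tilde y=Ce+F_y\phi,\quad \lambda=\|e\|+\|\phi\| .$$

Since $\lambda$ is bounded by a constant, we may assume $\sigma\le1$ and $\lambda>0$.

*Step 1: two elementary bounds.* Let $\bar f$ be the Taylor polynomial of $f$ of degree $r-1$ at $t-h$. Then $\|f-\bar f\|\le\sigma$, so $(x(t-h),\bar f)$ is feasible in (3). By Grönwall's inequality its cost is at most $c\sigma$. Therefore

$$\|\tilde y\|_2\le c_1\sigma . \tag{14}$$

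Reconstructibility implies that $\operatorname{col}[F_x,F_y]$ is injective. Integrating the equations for $\dot e$ and $\tilde y$ thus gives

$$\max_{\tau\in J}\Big|\int_{t-h}^\tau\phi\Big|\le c(\|e\|+h\sigma).$$

By scaling and equivalence of norms, any polynomial $\pi$ of degree less than $r$ satisfies $\|\pi\|\le ch^{-1}\max_\tau|\int_{t-h}^\tau\pi|$. Applying this to $\pi=\hat f-\bar f$ yields

$$\lambda\le c\,(h^{-1}\|e\|+\sigma). \tag{15}$$

*Step 2: proof of (12).* Apply Lemma 3 to the pair system (10). The bound $M'$, and hence $\kappa$, does not depend on $r$. If $\sigma=0$, then $\tilde y=0$ and the error vanishes by reconstructibility. Otherwise put $\eta=(c_1\sigma)^{1/\kappa}$. If $\eta>h$, then (12) holds because $\lambda$ is bounded.

Suppose $\eta\le h$. On each subinterval of length $\eta$, start $\chi$ at zero. By (14), $|\chi|\le\eta^\kappa$ there. Hence $\|e\|\le\eta^2\le h\eta$, and (15) gives (12).

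*Step 3: proof of (13).* Let $\Gamma(v,\tilde v):=\int_0^1\partial g(v+\theta\tilde v)\,d\theta$, which is analytic. Append to the state equation of (1) the system

$$\dot\epsilon=A\epsilon+S\,\Gamma(Vx,\lambda V\epsilon)V\epsilon+F_x\psi,\qquad \dot\lambda=0,\qquad \dot\chi=C\epsilon+F_y\psi,$$

with $\lambda$ now regarded as a state. Take $(u,f,\psi)$ as controls, $H=\chi$ and $G=\epsilon$.

Consider a smooth solution with $\chi\equiv0$. If $\lambda\ne0$, then $(x+\lambda\epsilon,u,f+\lambda\psi)$ is a trajectory of (1) with the same output as $(x,u,f)$. If $\lambda=0$, then $(\epsilon,\psi)$ solves (2). In both cases $\epsilon\equiv0$, so Lemma 3 applies. Let $\kappa$ be the larger of the two exponents obtained from the lemma.

Use the lemma with $\epsilon=e/\lambda$, $\psi=\phi/\lambda$ and $\chi(t-h)=0$. These signals are bounded independently of $r$. Either $h\|\tilde y\|_2>h^\kappa\lambda$, or $\|e\|\le h^2\lambda$. Since $\|e\|\le\lambda$, in both cases

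$$\|e\|\le h^2\lambda+h^{1-\kappa}\|\tilde y\|_2 . \tag{16}$$

This inequality holds for any two trajectories on $J$ that have the same input and are bounded by $M+1$. Combining (14)–(16) gives $\lambda\le ch\lambda+ch^{-\kappa}\sigma$. For small $h$, this is (13).

*Step 4: perturbation.* Let $\varepsilon:=\|\tilde g\|_{C^1(\mathbb B)}\le h^{\kappa+1}$. Step 1 applies unchanged to $g+\tilde g$. Solve the unperturbed system with the same two initial states, input and faults, and let $\bar e$ be the difference of these solutions. Each of them is within $c\varepsilon$ of its perturbed counterpart. The corresponding matrices $\bar\Gamma$ and $\Gamma$ therefore differ by at most $c\varepsilon$. Moreover,

$$\tfrac{d}{dt}(e-\bar e)=(A+S\bar\Gamma V)(e-\bar e)+S(\Gamma-\bar\Gamma)Ve+S\big(\tilde g(V\hat x)-\tilde g(Vx)\big).$$

Grönwall's inequality gives $\|e-\bar e\|\le c\varepsilon\|e\|$. Applying (16) to $\bar e$, we obtain

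$$\|e\|\le ch^2\lambda+h^{1-\kappa}\|\tilde y\|_2 ,$$

and we conclude as in Step 3. ∎

**Remark 3 (Accuracy and $\mathcal L_2$-Gain).** Let $\nu=0$. If $f^{(r)}=0$, the estimator is exact from time $h$ on. If $f^{(r)}$ is bounded, (12) gives an error of order $h^{r/\kappa-1}$, which tends to zero with $h$ when $r>\kappa$. Under (13), Young's convolution inequality gives

$$\int_h^T|\hat f(t)-f(t)|^2dt\le c^2h^{2(r-\kappa)}\int_0^T|f^{(r)}(t)|^2dt .$$

The gain sought in [1] is thus finite for every $r$, and arbitrarily small for $r>\kappa$. If $|f^{(r)}|\le1$ and $|\nu|\le\delta$ with $\delta$ small, the choice $h=\delta^{1/r}$ in (13) gives an error of order $\delta^{1-\kappa/r}$.

**Remark 4 (Nonanalytic Maps).** Assume (R1)–(R4), and fix $M$ and $\gamma>0$. By Theorem 1 and polynomial approximation, the analytic maps that satisfy both hypotheses of Theorem 2 are dense in $C^1(\mathbb B)$. By the last part of Theorem 2, there is therefore an open dense set of maps in $C^1(\mathbb B)$ for each of which some estimator (3) has gain below $\gamma$.

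## IV. BENCHMARK RESULTS

We evaluate the test analytically on two examples. The first is the elastic-joint arm of [1]. Its link and motor angles satisfy

$$J_l\ddot q_l+F_l\dot q_l+k(q_l-q_m)=\beta\,g(q_l),$$

$$J_m\ddot q_m+F_m\dot q_m-k(q_l-q_m)=k_\tau(u+f_a),$$

with positive constants and $g=-\sin$. The outputs are $q_m+f_1$ and $q_l+f_2$. Here $n_g=\rho=1$, so the test reduces to (R1) and $V\mathcal W=0$. Write $\tilde q_l,\tilde q_m$ for the angle differences in (5).

- *Faults $f_a$ and $f_1$ together.* The second sensor gives $\tilde q_l=0$, so $V\mathcal W=0$. With $\tilde w=0$, the link equation gives $\tilde q_m=0$, and then both fault differences vanish. The test is passed.
- *Fault $f_2$ alone.* The first sensor gives $\tilde q_m=0$, and the motor equation gives $\tilde q_l=0$. The test is passed.
- *Fault $f_2$ together with $f_a$ or $f_1$.* Equation (5) has solutions with $\tilde q_l\ne0$. The test is failed.

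In the first two cases, (13) holds for $g=-\sin$ by Remark 1.

The second example passes the test without decoupling. Consider

$$\ddot q=g(q)+F(u+f),\qquad q\in\mathbb R^{n_q},\qquad \operatorname{rank}F=n_f\ge1,$$

with $m<n_q$ independent position sensors. The matching condition fails and $V\mathcal W\ne0$. Condition (R1) holds, and

$$d(s)\equiv n_q-m+n_f,\qquad \rho=n_f,\qquad \dim\mathcal E=n_q+n_f .$$

Hence (R2), (R3) and (R4) each hold exactly when $m>2n_f$.

Now replace the position sensors by velocity sensors. Condition (R2) is unchanged, but $d(0)=n_q+n_f$, so (R3) fails for every $m$. This reflects the fact that velocity sensors cannot separate two equilibria.

## V. CONCLUSION

For linear plants with a static nonlinearity in feedback, three rank conditions decide whether almost every nonlinearity allows exact finite-time reconstruction of the state and of bounded measurable faults. For analytic nonlinearities and bounded trajectories, reconstructibility implies Hölder error bounds for an ultra-local estimator. A fourth condition generically makes these bounds linear.

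The exponent $\kappa$ is shown to exist but is not computed, and we do not claim that (R4) is necessary for linear bounds. The test concerns joint reconstruction of state and faults on arbitrarily short intervals. Asymptotic estimation, or estimation of the faults alone, may be possible under weaker conditions.

## APPENDIX

### A. Proof of Proposition 2

A solution of (2) gives $b\in\mathfrak B$ and $z\in\mathfrak Z$ with

$$w=g(v),\qquad \tilde w=\partial g(v)\tilde v. \tag{17}$$

If $\tilde v\equiv0$, the solution is zero by (F2). Otherwise $V\mathcal W\ne0$, so

$$\underline d+\rho\le n_g-1,\qquad \bar d+\dim\mathcal E<2n_g .$$

By (F1), the second inequality implies $\bar d<n_g$. On some subinterval, which we shift to contain $t=0$, the vector $\tilde v$ never vanishes and one of the following cases occurs.

*Case 1: $\dot v$ and $\tilde v$ are linearly independent.* The map $(t,\theta)\mapsto v(t)+\theta\tilde v(t)$ is an immersion at the origin. Any function $\psi_0(t)+\theta\psi_1(t)$ is therefore locally the pullback of a function of $v$. So the $N$-jets of $g_p(v)$ and $\partial g_p(v)\tilde v$ can be assigned simultaneously. The $N$-jet of (17) gives $2n_g(N+1)$ independent equations in at most $c+(2n_g-1)(N+1)$ parameters.

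*Case 2: $\dot v$ is a nonzero multiple of $\tilde v$ throughout.* Differentiating the first equation in (17) and using the second gives $\dot w=\tilde w\,\tilde v^T\dot v/|\tilde v|^2$. Write $v=Vx_1+v_2$, where $\dot x_1=Ax_1+Sw$. Then $v_2$ is an output of the system $(A,[B\ \,F_x],V)$, whose set of outputs has $\rho$ free variables. We obtain

$$\dot x_1=Ax_1+Sw,\qquad \dot w=\frac{\tilde w\,\tilde v^T}{|\tilde v|^2}\,(VAx_1+VSw+\dot v_2).$$

These equations do not involve $g$. They express the $N$-jet of $(v,w)$ as a smooth function of $x_1(0)$, $w(0)$ and the $N$-jets of $v_2$ and $z$. This makes at most

$$c+(\rho+\underline d)(N+1)\le c+(n_g-1)(N+1)$$

parameters. On the open set where $\tilde v(0)\ne0$ and $\dot v(0)\ne0$, the $N$-jet of $w=g(v)$ gives $n_g(N+1)$ independent equations.

*Case 3: $v$ is constant.* Then $b\in\mathcal E$, and (2) has constant coefficients, with $K:=\partial g(v)$. Since (2) has a nonzero solution, its matrix pencil loses column rank at some $s\in\mathbb C$. Thus there is a nonzero $(e_0,KVe_0,\phi_0)\in\ker R(s)$, and $\tilde v_0:=Ve_0\ne0$ by (R1). Scale this vector so that one coordinate of $\tilde v_0$ equals $1$.

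Let $\mathcal N$ be the set of all pairs $(Ve_0,\tilde w_0)$ such that $(e_0,\tilde w_0,\phi_0)\in\ker R(s)$ for some $s$ and some coordinate of $Ve_0$ equals $1$. It does not depend on $g$. For fixed $s$ and a fixed coordinate, the admissible vectors form an affine space of complex dimension at most $\bar d-1$. Hence $\mathcal N$ is constructible, of complex dimension at most $\bar d$. As a semialgebraic set it has real dimension at most $2\bar d$, and its real points form a set of dimension at most $\bar d$. Both sets are finite unions of manifolds.

Consider the equations $w=g(v)$ and $\tilde w_0=\partial g(v)\tilde v_0$.

- If $\tilde v_0$ is real, so is $\tilde w_0$. There are then $2n_g$ independent equations in at most $\dim\mathcal E+\bar d<2n_g$ parameters.
- If $\tilde v_0$ is not real, its real and imaginary parts are linearly independent, by the normalization. There are then $3n_g$ independent real equations in at most $\dim\mathcal E+2\bar d<3n_g$ parameters.

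For large $N$, Lemma 2 excludes every case for almost every $p$. ∎

### B. Proof of Lemma 3

We use two classical facts [21]. The ring of germs of analytic functions at a point is Noetherian. If an analytic $\psi$ vanishes on the zero set of an analytic $\varphi$ near a point, then $|\psi|^\alpha\le c|\varphi|$ near that point for some $\alpha>0$ (Łojasiewicz's inequality).

Suppose the lemma is false. Then there are solutions $\xi_i$, bounded by $M'$ together with their controls, on intervals of length $h_i\le1/i$, such that

$$\|H(\xi_i)\|\le h_i^{\,i},\qquad \|G(\xi_i)\|>h_i^2 .$$

These solutions are uniformly Lipschitz. Hence there are $c_0>0$ and subintervals $J_i$ of length $c_0h_i^2$ on which

$$|G(\xi_i)|\ge h_i^2/2 . \tag{18}$$

Along a subsequence, the sets $\xi_i(J_i)$ converge to a point $\xi_*$.

Call an analytic germ $\psi$ at $\xi_*$ *negligible* if $\sup_{J_i}|\psi(\xi_i)|=O(h_i^\omega)$ for every $\omega>0$. The negligible germs form an ideal $\mathcal I$. It contains the components of $H$ and does not contain $1$. Let $\varphi$ be a finite column of generators of $\mathcal I$, and put

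$$\beta:=\partial\varphi\,X_0,\qquad \Lambda:=\partial\varphi\,[X_1\ \cdots\ X_k].$$

*Step 1: averaging the control.* Fix $\omega>2$. For large $i$ and $t\in J_i$, choose a subinterval of $J_i$ of length $\eta=h_i^\omega$ that contains $t$. Let $\bar a$ be the mean of the control over it, so that $|\bar a|\le M'$. The increment of $\varphi(\xi_i)$ over this subinterval equals

$$\eta\,\big(\beta(\xi_i(t))+\Lambda(\xi_i(t))\bar a\big)+O(\eta^2).$$

The increment is also $O(\eta^2)$, because $\varphi$ is negligible. Thus, uniformly in $t\in J_i$,

$$\beta(\xi_i(t))=-\Lambda(\xi_i(t))\,\bar a+O(h_i^\omega). \tag{19}$$

*Step 2: minors.* Let $j\ge0$ be the largest size of a minor $\Delta$ of $\Lambda$ that is not negligible, where the empty minor equals $1$. Substitute (19) into a minor of size $j+1$ of $[\Lambda\ \,\beta]$ that contains the last column. It becomes a bounded combination of minors of $\Lambda$ of size $j+1$, plus a term $O(h_i^\omega)$. Since $\omega$ is arbitrary, every such minor is negligible.

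*Step 3: an invariant set.* After reordering, $\Delta=\det\Lambda_{11}$, where $\Lambda_{11}$ is the leading $j\times j$ block of $\Lambda$. Let $\beta_1$ consist of the first $j$ entries of $\beta$, and define

$$Y:=\Delta X_0-[X_1\ \cdots\ X_j]\operatorname{adj}(\Lambda_{11})\beta_1 .$$

By the formula for a bordered determinant, each entry of $\partial\varphi\,Y$ is zero or is one of the minors in Step 2. Hence $\partial\varphi\,Y=\Xi\varphi$ near $\xi_*$ for some analytic matrix $\Xi$.

Where $\Delta\ne0$, the integral curves of $Y/\Delta$ solve (9) with smooth controls, and along them $\dot\varphi=\Delta^{-1}\Xi\varphi$. A curve that starts in $\{\varphi=0\}$ therefore stays there. It satisfies $H\equiv0$, since the components of $H$ lie in $\mathcal I$.

*Step 4: contradiction.* By (18) and $\Delta\notin\mathcal I$, some component of $\Delta G$ is not negligible. By Łojasiewicz's inequality, it cannot vanish on $\{\varphi=0\}$ in any neighborhood of $\xi_*$. So there are points arbitrarily close to $\xi_*$ at which $\varphi=0$, $\Delta\ne0$ and $G\ne0$. The curve of Step 3 through such a point contradicts the hypothesis of the lemma. ∎
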